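# Sharp Accuracy and Optimal Complexity of the Courant Penalty in Biconvex Surrogate Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Biconvex surrogate minimization replaces a function $f(X,X)$ by $f(X,Y)+\frac{\gamma}{2}\|X-Y\|^2$. It has been argued, from symmetry, biconvexity, and blockwise $L$-smoothness of $f$, that $\gamma>L/4$ forces $X=Y$. We determine what these properties actually imply when $f$ is bounded below. The penalty may be inexact for every finite $\gamma$, but it is always exponentially accurate. The distance between the two blocks decays as $e^{-4\gamma/L}$, the error in the optimal value decays as $e^{-8\gamma/L}$, and one explicit function attains both rates. We then show that an over-relaxed alternating method makes the squared gradient norm of the original objective $O(\sqrt{\log N}/N)$ in $O(N)$ steps. A matching lower bound holds for all deterministic first-order algorithms.**

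***Index Terms*— Biconvex optimization, block coordinate descent, exact penalty, oracle complexity.**

## I. Introduction

This paper studies the problem

$$\min_X\ g(X)\equiv f(X,X) \tag{1}$$

where $f(X,Y)=f(Y,X)$ is bounded below, and is convex and $L$-smooth in each argument. The motivating example is the factorization $Z=XX^\top$ of a semidefinite program with loss $\tilde f$ [1], for which $f(X,Y)=\tilde f(XY^\top)$. Other models with two tied, exchangeable blocks of parameters have the same form.

Hu and Kwok [2] proposed to untie the blocks and apply block coordinate descent to

$$F_\gamma(X,Y)\equiv f(X,Y)+\frac{\gamma}{2}\|X-Y\|^2. \tag{2}$$

Their biconvex surrogate (BiS) algorithm needs no bound on the coupling between $X$ and $Y$. Theorem 2 of [2] states that its limit satisfies $X=Y$ once $\gamma>L/4$, and the proof invokes only symmetry, biconvexity, and blockwise smoothness. However, the proof has a gap. Symmetry turns a derivative in the first argument into a derivative in the second, whereas [2, eq. (43)] continues to treat it as a derivative in the first.

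This raises two questions. How much agreement does the Courant penalty in (2) enforce when only $L$ is known? And how many gradient evaluations does agreement cost?

We answer both up to absolute constants. First, the number $L/4$ turns out to be a decay scale: increasing $\gamma$ by $L/4$ divides the sharp bound on $\|X-Y\|$ by $e$. Second, the optimal deterministic cost of finding $X$ with $\|\nabla g(X)\|\le\epsilon$ is

$$\Theta\left(\frac{L\Delta}{\epsilon^2}\sqrt{\log\frac{L\Delta}{\epsilon^2}}\right) \tag{3}$$

for large $L\Delta/\epsilon^2$ and unrestricted dimension, where $\Delta$ bounds $g(X_0)-\inf f$. A variant of BiS attains (3).

Section II discusses earlier work. Section III gives the accuracy of the penalty, Section IV gives the complexity, and Section V concludes. Proofs are collected in the Appendix.

*Notation:* The blocks lie in a Euclidean space, such as $\mathbb R^{n\times r}$ with the Frobenius norm. We write $\nabla_1$ and $\nabla_2$ for the gradients in the first and second arguments. A function is $L$-smooth if its gradient is $L$-Lipschitz. Logarithms are natural, and $[t]_+=\max\{t,0\}$.

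## II. Related Work: Penalties and Stationary Points

The classical analysis of a quadratic penalty gives a constraint violation of order $1/\gamma$ [3]. Finite exactness has been proved for objectives with matrix structure, including symmetric nonnegative matrix factorization [4] and regularized least squares [5]. For a convex, transposition-invariant loss, a stationary pair has equal factors when $2\gamma$ exceeds the largest eigenvalue of the symmetric part of $\nabla\tilde f(XY^\top)$. Hu [6] reviews and refines this criterion. He also gives a nonconvex loss with unequal stationary pairs for every $\gamma$, which move to infinity as $\gamma$ grows.

These exactness results control the coupling through the product $XY^\top$. Without such structure, bounded pure second derivatives do not bound the mixed one [7]. The familiar example $st\log(s^2+t^2)$ is the starting point for our constructions. Diagonals of separately convex functions are studied in [8].

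For an $\ell$-smooth objective, the complexity of finding an $\epsilon$-stationary point is $\Theta(\ell\Delta/\epsilon^2)$ [9]. Momentum with averaging improves this when the Hessian is regular [10], [11]. In particular, Marumo and Takeda [11] obtain the leading term $O(\sqrt{\ell H_0}\,\Delta/\epsilon^2)$, where $H_0$ bounds the oscillation of the Hessian. In our setting, both $\ell$ and $H_0$ can be infinite. We borrow from these works the idea of comparing an average of gradients with the gradient at an average. Our lower bound builds on the chain constructions and the rotation argument of Carmon *et al.* [9], [12].

## III. Accuracy of the Courant Penalty

### A. Exponential Bounds

Let $\mathcal B_L$ be the class of continuously differentiable functions satisfying the following assumptions. Any finite lower bound can be shifted to zero.

*Assumption 1:* $f(X,Y)=f(Y,X)\ge0$.

*Assumption 2:* For every $Y$, the function $f(\cdot,Y)$ is convex and $L$-smooth.

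Symmetry gives $\nabla_2f(X,Y)=\nabla_1f(Y,X)$, and hence $\nabla g(X)=2\nabla_1f(X,X)$.

*Theorem 1:* Let $f\in\mathcal B_L$ and $\gamma\ge L/8$.

1) Suppose that $(X,Y)$ is a stationary point of $F_\gamma$ or, more generally, that

$$\langle\nabla_1F_\gamma(X,Y)-\nabla_2F_\gamma(X,Y),\,X-Y\rangle\le0. \tag{4}$$

Then

$$\|X-Y\|\le49\sqrt{F_\gamma(X,Y)/L}\;e^{-4\gamma/L}. \tag{5}$$

2) For all $X$ and $Y$,

$$F_\gamma(X,Y)\ge\left(1-e^{4-8\gamma/L}\right)g\left(\frac{X+Y}{2}\right). \tag{6}$$

Thus $\inf F_\gamma$ approximates $\inf g$ with relative error at most $e^{4-8\gamma/L}$. Moreover, replacing any pair by its midpoint increases the objective by at most an exponentially small fraction.

*Remark 1:* By monotonicity of the subdifferential, (4) still holds at stationary points when the same convex constraint or regularizer is added to both blocks.

### B. Sharpness

Let $\pi_\rho$ be the projection onto $[-\rho,\rho]$. For $s,t\in\mathbb R$, define

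$$\Psi(s,t)=\int_0^1\pi_\rho(s)\pi_\rho(t)\frac{d\rho}{\rho},\qquad f_0(s,t)=\frac L4\left[1+(s+t)^2+2\Psi(s,t)\right]. \tag{7}$$

*Theorem 2:* The function $f_0$ belongs to $\mathcal B_L$, and $\min g=L/4$. For every $\gamma>0$, the global minimizers of $F_\gamma$ are exactly $\pm(t_\gamma,-t_\gamma)$, where $t_\gamma=e^{-4\gamma/L}$. Moreover,

$$\min F_\gamma=\left(1-e^{-8\gamma/L}\right)\min g.$$

Hence no finite penalty is exact for $f_0$, even at global minimizers. In Theorem 1, only the constants $49$ and $e^4$ can be improved.

*Remark 2:* If $f(X,Y)=\tilde f(XY^\top)$, the assumptions must be read locally. Indeed, $f(X,Y)=f(cX,Y/c)$ for all $c>0$, so a global block constant would make $f$ affine in each block, and then constant by nonnegativity. The proof of (5) is local. It uses the assumptions only when both arguments are within $2\sqrt{F_\gamma(X,Y)/L}$ of the midpoint. The threshold $L/4$ fails under a local reading as well. For $\tilde f(z)=(z+1)^2/2$, we have $L=1$ on $[-1,1]^2$, but $(1/2,-1/2)$ is stationary for $\gamma=3/8$.

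*Remark 3:* Theorem 2 is consistent with the exactness results in [4]–[6], which use further properties of the loss. The product form alone is not sufficient. For $x,y\in\mathbb R^2$ and the nonconvex loss $\tilde f(Z)=f_0(Z_{21},Z_{12})$, we again have $\min g=L/4$. The pair $x=(1,t_\gamma)$, $y=(1,-t_\gamma)$ has the smaller value $(1-e^{-8\gamma/L})L/4$.

### C. The Weakest Exact Penalty

Exactness is restored by a logarithmic correction that keeps the objective biconvex and differentiable. For $\Delta>0$, let

$$\kappa(d)=L+\frac L4\left[\log\frac{\sqrt{\Delta/L}}{d}\right]_+,\qquad p(d)=\int_0^du\,\kappa(u)\,du.$$

Then $p$ is convex, $p'(0)=0$, and $p(d)\sim\frac L8d^2\log(1/d)$ as $d\to0$.

*Corollary 1:* Let $f\in\mathcal B_L$. Every stationary point of $f(X,Y)+p(\|X-Y\|)$ with value at most $\Delta$ satisfies $X=Y$ and $\nabla g(X)=0$. Conversely, suppose that $\tilde p(0)=0$ and

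$$\liminf_{d\to0^+}\frac{\tilde p(d)}{d^2\log(1/d)}<\frac L8.$$

Then $f_0(s,t)+\tilde p(|s-t|)$ takes values below $\min g$ arbitrarily close to the origin.

## IV. Optimal Complexity

### A. Over-Relaxed BiS

By Theorem 1, a penalty of order $L\log N$ suffices for a run of $N$ steps. The stepsize $1/(L+\gamma)$ of [2] then becomes small. Algorithm 1 compensates by almost doubling it, as in successive over-relaxation [13], and by averaging over short windows. Since $F_\gamma$ is symmetric, the two blocks can be stored as the odd and even terms of one sequence.

**Algorithm 1** Over-Relaxed BiS Minimization for (1).

> **Input:** $X_0$, $L$, and an integer $N\ge3$.
>
> **Initialization:** $K=\lceil\sqrt{\log N}\,\rceil$, $\gamma=LK^2$, $\eta=2/(\gamma+L+LK)$, $W_{-1}=W_0=X_0$.
>
> **for** $k=0,\ldots,N+K-1$ **do**
>
> $\qquad W_{k+1}=W_{k-1}-\eta\nabla_1F_\gamma(W_{k-1},W_k)$;
>
> **end for**
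>
> Form $\bar W_j=\frac1K\sum_{k=j+1}^{j+K}W_k$ for $j=0,\ldots,N-1$.
>
> **return** the $\bar W_j$ with the smallest $\|\nabla g(\bar W_j)\|$.

*Theorem 3:* Let $f\in\mathcal B_L$ and $g(X_0)\le\Delta$. Algorithm 1 uses at most $3N$ evaluations of $\nabla_1f$, and its output $\hat X$ satisfies

$$\|\nabla g(\hat X)\|^2\le6000\,\frac{L\Delta\sqrt{\log N}}{N}.$$

### B. Lower Bound

A first-order query at any pair $(X,Y)$ returns $f(X,Y)$ and both partial gradients. The next result covers every deterministic algorithm, whether or not it uses a penalty.

*Theorem 4:* Let $N\ge3^8$ and $L,\Delta>0$. Consider a deterministic algorithm with blocks in $\mathbb R^{3N}$ that makes fewer than $N$ queries. There is an $f\in\mathcal B_L$ with $g(0)\le\Delta$ on which its output satisfies

$$\|\nabla g(\hat X)\|^2\ge\frac{L\Delta\sqrt{\log N}}{6016\,N}.$$

Theorems 3 and 4 together give (3). In particular, the rate $L\Delta/N$ for $L$-smooth objectives cannot be attained on $\mathcal B_L$ by a deterministic method.

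*Remark 4:* The complexity (3) is unchanged if block convexity is dropped. If $f$ is symmetric, nonnegative, and blockwise $L$-smooth, then $f+\frac L2\|X-Y\|^2$ lies in $\mathcal B_{2L}$ and has the same diagonal $g$.

## V. Conclusion

For symmetric, biconvex, blockwise smooth objectives that are bounded below, the Courant penalty is exponentially accurate, and we have identified the exact exponents. A uniformly exact penalty must grow like $\frac L8d^2\log(1/d)$ near zero, and this growth suffices. The quadratic penalty nevertheless gives an optimal deterministic first-order method when combined with over-relaxation and averaging. These are worst-case results for the class $\mathcal B_L$. The best absolute constants and the complexity of randomized algorithms remain open.

## Appendix: Proofs

### A. Proof of Theorem 1

Both claims are immediate if $X=Y$. Otherwise, write $X=U+aE$ and $Y=U-aE$, where $a>0$ and $\|E\|=1$. Define

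$$P(t)=\tfrac12[g(U+tE)+g(U-tE)],\qquad M(t)=f(U+tE,U-tE),$$

$$A(t)=\frac{P(t)+M(t)}2,\qquad w(t)=\frac{P(t)-M(t)}{2t^2}\quad(t>0).$$

Then $M=A-t^2w$, and $F_\kappa(X,Y)=M(a)+2\kappa a^2$ for every $\kappa$. The quantity $w(t)$ measures the coupling of the blocks at scale $t$. The first lemma shows that it changes slowly with the scale.

*Lemma 1:* For $t>0$,

$$0\le A'(t)\le2Lt,\qquad|w'(t)|\le\frac L{2t},\qquad M'(t)\ge-2tw(t).$$

*Proof:* Fix $t$, and let

$$h(s)=\tfrac12[f(U+sE,U+tE)+f(U-sE,U-tE)].$$

Then $h'$ is Lipschitz, and $0\le h''\le L$ almost everywhere. By symmetry of $f$,

$$h(t)=P(t),\quad h(-t)=M(t),\quad h'(t)=\tfrac12P'(t),\quad h'(-t)=-\tfrac12M'(t).$$

It follows that $A'(t)=\int_{-t}^th''(s)\,ds$. Integration by parts gives

$$t^3w'(t)=t[h'(t)+h'(-t)]-[h(t)-h(-t)]=\int_{-t}^ts\,h''(s)\,ds,$$

which lies in $[-Lt^2/2,Lt^2/2]$. Finally,

$$M'+2tw=A'-t^2w'=\int_{-t}^t(1-s/t)h''(s)\,ds\ge0.\qquad\blacksquare$$

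A strong coupling therefore persists over many scales. The next lemma shows that, unless $a$ is very small, this would make $f$ negative.

*Lemma 2:* If $\kappa\ge L/8$ and $w(a)\ge2\kappa$, then $a^2\le\frac4LF_\kappa(X,Y)\,e^{5-8\kappa/L}$.

*Proof:* Let $T=2\sqrt{F_\kappa(X,Y)/L}$. Since $F_\kappa(X,Y)\ge2\kappa a^2$, we have $T\ge a$. Integrating the bounds of Lemma 1 from $a$ to $T$,

$$\begin{aligned}0\le M(T)&\le A(a)+L(T^2-a^2)-T^2w(a)+\tfrac L2T^2\log(T/a)\\&=M(a)+(T^2-a^2)(L-w(a))+\tfrac L2T^2\log(T/a)\\&\le F_\kappa(X,Y)+T^2(L-2\kappa)+\tfrac L2T^2\log(T/a).\end{aligned}$$

Dividing by $LT^2/4$ gives $\log(T^2/a^2)\ge8\kappa/L-5$. ∎

For part 1), condition (4) reads $2aM'(a)+8\gamma a^2\le0$. By Lemma 1, $w(a)\ge2\gamma$. Lemma 2 with $\kappa=\gamma$ gives (5), because $\|X-Y\|=2a$ and $4e^{5/2}<49$.

For part 2), we may assume $\gamma\ge L/2$, since otherwise the right side of (6) is nonpositive. Let $\xi=4(w(a)-2\gamma)/L$. Then

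$$F_\gamma(X,Y)=A(a)-\tfrac L4a^2\xi,\qquad A(a)\ge A(0)=g(U).$$

If $\xi\le0$, we are done. Otherwise, apply Lemma 2 with $\kappa=w(a)/2$, for which $F_\kappa(X,Y)=A(a)$. This gives

$$\tfrac L4a^2\xi\le A(a)\,\xi e^{-\xi}e^{5-8\gamma/L}\le A(a)\,e^{4-8\gamma/L},$$

and (6) follows. ∎

### B. Proof of Theorem 2

Since $|\pi_\rho|\le\rho$, we have $|\Psi|\le1/2$, and so $f_0\ge0$. Moreover,

$$\partial_s\Psi(s,t)=\int_{\min\{|s|,1\}}^1\frac{\pi_\rho(t)}{\rho}\,d\rho$$

is jointly continuous and is $1$-Lipschitz in $s$. Thus $0\le\partial_s^2f_0\le L$ almost everywhere, and $f_0\in\mathcal B_L$. If $st\ge0$, then $\Psi(s,t)\ge0$ and $F_\gamma(s,t)\ge L/4$. In particular, $\min g=g(0)=L/4$.

The function $F_\gamma$ is symmetric and even, so it remains to consider the points $(s,-t)$ with $0<s\le t$. If $t>1$, clipping $s$ and $t$ at $1$ leaves $\Psi$ unchanged, does not increase $t-s$, and strictly decreases the penalty. We may therefore assume $t\le1$, in which case

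$$\Psi(s,t)=st-\tfrac12s^2-st\log t. \tag{8}$$

Put $m=st$, $z=t/s\ge1$, and $c=8\gamma/L$. As $\Psi$ is odd in each argument,

$$\begin{aligned}\tfrac4LF_\gamma(s,-t)&=1+m\left(z+\tfrac2z+\log z-4+\log m\right)+\tfrac c4(s+t)^2\\&\ge1+m(c-1+\log m)\\&\ge1-e^{-c}.\end{aligned}$$

The first inequality uses $(s+t)^2\ge4m$ and the fact that $z+2/z+\log z$ is strictly increasing on $[1,\infty)$. Equality holds throughout exactly when $z=1$ and $m=e^{-c}$. ∎

### C. Proof of Corollary 1

Suppose that a stationary point with value at most $\Delta$ has $d=\|X-Y\|>0$. It is also stationary for $F_\gamma$ with $\gamma=\kappa(d)$. Since $\kappa$ is nonincreasing, $p(d)\ge\kappa(d)d^2/2$, and so $F_\gamma(X,Y)\le\Delta$. Now (5) gives $d\le49e^{-4}d<d$, a contradiction. Hence $X=Y$, and $p'(0)=0$ implies $\nabla g(X)=0$.

For the converse, (8) gives $f_0(d/2,-d/2)\le\frac L4-\frac L8d^2\log(1/d)$ for $0<d\le1$. ∎

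### D. Proof of Theorem 3

The following lemma takes the place of a regularity assumption on the Hessian.

*Lemma 3:* Suppose that $Y_1,\ldots,Y_K$ lie within distance $S$ of their mean $\bar Y$. Then, for every $X$,

$$\Big\|\frac1K\sum_k\nabla_1f(X,Y_k)-\nabla_1f(X,\bar Y)\Big\|\le LS.$$

*Proof:* Let $\theta(X)=\frac1K\sum_kf(X,Y_k)-f(X,\bar Y)$. Convexity and smoothness in the second block give $0\le\theta\le LS^2/2$ everywhere. As $\theta$ is an $L$-smooth function minus a convex function,

$$0\le\theta\big(X-\tfrac1L\nabla\theta(X)\big)\le\theta(X)-\frac{\|\nabla\theta(X)\|^2}{2L}.$$

Hence $\|\nabla\theta(X)\|\le LS$. ∎

Note that $2\le K\le N$. For the analysis, continue the recursion indefinitely, and put

$$v_k=W_k-W_{k-1},\qquad d_k=W_{k+1}-W_{k-1}=v_k+v_{k+1}.$$

*Step 1 (descent):* The function $F_\gamma(\cdot,W_k)$ is $(L+\gamma)$-smooth, and $1/\eta-(L+\gamma)/2=LK/2$. Using symmetry,

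$$F_\gamma(W_k,W_{k+1})\le F_\gamma(W_{k-1},W_k)-\tfrac{LK}2\|d_k\|^2.$$

Therefore

$$F_\gamma(W_{k-1},W_k)\le\Delta,\qquad\sum_{k\ge0}\|d_k\|^2\le\frac{2\Delta}{LK}. \tag{9}$$

*Step 2 (agreement):* Let $k\ge1$, and let $G_1,G_2$ be the partial gradients of $F_\gamma$ at $(W_{k-1},W_k)$. Then $\|G_1\|=\|d_k\|/\eta$.

The point $W_k$ comes from $W_{k-2}$ by a gradient step on the convex function $F_\gamma(\cdot,W_{k-1})$, with stepsize $\eta\le2/(L+\gamma)$. By cocoercivity [14, Th. 2.1.5], such a step does not increase the gradient norm. Hence $\|G_2\|\le\|d_{k-1}\|/\eta$.

Suppose that $\|v_k\|>\|d_k\|+\|d_{k-1}\|$. Since $1/\eta\le\gamma$, we then have $\|G_1-G_2\|\le\gamma\|v_k\|$. Consequently, (4) holds at this pair with $\gamma/2$ in place of $\gamma$. By (5) and (9),

$$\|v_k\|\le49e^{-2K^2}\sqrt{\Delta/L}\le\frac{\sqrt{\Delta/L}}N,$$

where we used $49e^{-K^2}\le1$ and $e^{-K^2}\le1/N$. Thus, in all cases,

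$$\|v_k\|\le\|d_k\|+\|d_{k-1}\|+\frac{\sqrt{\Delta/L}}N.$$

Minkowski's inequality, (9), and $K\le N$ now give

$$\nu\equiv\Big(\sum_{k=1}^{N+K}\|v_k\|^2\Big)^{1/2}\le3\sqrt{\frac{2\Delta}{LK}}. \tag{10}$$

*Step 3 (averaging):* The update can be rewritten as

$$\nabla_1f(W_{k-1},W_k)=\frac\gamma2(v_k-v_{k+1})-\frac{L(K+1)}2d_k. \tag{11}$$

Let $S_j=\sum_{k=j+1}^{j+K+1}\|v_k\|$, and let $R_j$ be the average of (11) over $k=j+1,\ldots,j+K$. The first term telescopes, and $(K+1)/K\le3/2$, so

$$\|R_j\|\le\tfrac{LK}2\left(\|v_{j+1}\|+\|v_{j+K+1}\|\right)+\tfrac32LS_j.$$

All of $W_j,\ldots,W_{j+K}$ lie within $S_j$ of $\bar W_j$. Replacing each first argument $W_{k-1}$ in $R_j$ by $\bar W_j$ changes the average by at most $LS_j$. By Lemma 3, then replacing each second argument by $\bar W_j$ changes it by at most another $LS_j$. The result is $\frac12\nabla g(\bar W_j)$. Hence

$$\|\nabla g(\bar W_j)\|\le LK\left(\|v_{j+1}\|+\|v_{j+K+1}\|\right)+7LS_j.$$

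By Minkowski's inequality and (10),

$$\sum_{j=0}^{N-1}\|\nabla g(\bar W_j)\|^2\le(9K+7)^2L^2\nu^2\le3000\,KL\Delta.$$

The theorem follows because $K\le2\sqrt{\log N}$ and the algorithm uses $2N+K$ gradients. ∎

### E. Proof of Theorem 4

We construct a chain whose stiffness on the diagonal is of order $\log N$, although its block curvature is bounded. For $x\in\mathbb R^N$, set $x_0=1$, and let

$$Dx=(x_i-x_{i-1})_{i=1}^N,\qquad q(x)=\|Dx\|^2.$$

The map $D$ is affine, and its linear part has norm at most $2$. Define

$$\omega(s)=\log\frac{N+s}{1+s},\qquad B(u,v)=\omega(\|u\|^2+\|v\|^2)\langle u,v\rangle,$$

$$\sigma(t)=\min\{4[t]_+,1\},\qquad V(t)=\int_1^t(u-\sigma(u))\,du,$$

and

$$f_N(x,y)=\frac N2+B(Dx,Dy)+\frac{q(x)+q(y)}2+\sum_{i=1}^N\frac{V(x_i)+V(y_i)}2+11\|x-y\|^2.$$

Write $g_N(x)=f_N(x,x)$.

*Lemma 4:* $f_N\in\mathcal B_{47}$ and $g_N(0)\le N$.

*Proof:* Symmetry is clear. We have $V\ge0$, $V(0)=3/8$, and $-3\le V''\le1$ almost everywhere. Let $s=\|u\|^2+\|v\|^2$. Since $0\le\omega(s)\le N/(1+s)$, we get $|B|\le N/2$. Thus $f_N\ge0$.

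The second derivative of $B(\cdot,v)$ in a unit direction $e$ is

$$\left(4\omega''(s)\langle u,e\rangle^2+2\omega'(s)\right)\langle u,v\rangle+4\omega'(s)\langle u,e\rangle\langle v,e\rangle.$$

Its absolute value is at most $5$, because $|s\omega'(s)|\le1$, $|s^2\omega''(s)|\le1$, and $\|u\|\|v\|\le s/2$. The four nonconstant terms of $f_N$ therefore have block curvatures in $[-20,20]$, $[0,4]$, $[-3/2,1/2]$, and $\{22\}$, respectively. Their sum lies in $[0,47]$.

Finally, $g_N(0)=7N/8+\omega(2)+1\le N$. ∎

*Lemma 5:* If $x_N=0$, then $\|\nabla g_N(x)\|^2\ge\sqrt{\log N}/128$.

*Proof:* Let $G=\nabla g_N(x)$ and $q=q(x)$, and extend $x$ and $G$ by zeros beyond index $N$. For all $i\ge1$,

$$G_i=\beta(2x_i-x_{i-1}-x_{i+1})+x_i-\sigma(x_i),$$

where $\beta=2[1+\omega(2q)+2q\,\omega'(2q)]$. Since

$$-s\omega'(s)\le\frac{N-1}{N+s}\le\min\{1,\omega(s)\},$$

we have $\beta\ge2\max\{1,\omega(2q)\}$.

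*Case 1 ($q\le N^{3/4}$):* Here $\beta\ge2\log(N^{1/4}/3)\ge\frac14\log N$. Choose $\lambda\in[1/2,1)$ with $\beta(1-\lambda)^2=\lambda$, which is possible as $\beta\ge2$. Let $j\ge1$ be the first index with $x_j<1/4$, and set

$$z_i=\lambda^{|i-j|}-\lambda^{i+j}\ge0\qquad(i\ge0).$$

Then $z_0=0$. For $i\ge1$, the expression $\beta(2z_i-z_{i-1}-z_{i+1})+z_i$ equals $(1+\lambda)/(1-\lambda)$ if $i=j$, and is zero otherwise. Summing it over $1\le i<j$ gives

$$\beta z_1+\sum_{1\le i<j}z_i=\beta(z_j-z_{j-1})\ge\beta(1-\lambda)=\frac\lambda{1-\lambda}.$$

We have $\sigma\ge0$, and $\sigma(x_i)=1$ for $i<j$. Summation by parts therefore yields

$$\begin{aligned}\sum_{i\ge1}G_iz_i&=\frac{1+\lambda}{1-\lambda}x_j-\beta z_1-\sum_{i\ge1}\sigma(x_i)z_i\\&\le\frac{1-3\lambda}{4(1-\lambda)}\le-\frac1{8(1-\lambda)}.\end{aligned}$$

Also, $\sum_iz_i^2\le(1+\lambda^2)/(1-\lambda^2)\le1/(1-\lambda)$. By the Cauchy–Schwarz inequality,

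$$\|G\|^2\ge\frac1{64(1-\lambda)}\ge\frac{\sqrt\beta}{64}\ge\frac{\sqrt{\log N}}{128}.$$

*Case 2 ($q>N^{3/4}$):* Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, and put

$$b=\langle G,x-\mathbf 1\rangle=\beta q+\sum_{i=1}^NV'(x_i)(x_i-1).$$

For all $t$, the product $V'(t)(t-1)$ is nonnegative and is at least $(t-1)^2-|t-1|\ge\frac12(t-1)^2-\frac12$. Hence $b\ge2N^{3/4}$ and $\|x-\mathbf 1\|^2\le2b+N$. It follows that

$$\|G\|^2\ge\frac{b^2}{2b+N}\ge\frac45\sqrt N,$$

which exceeds the required bound. ∎

To prove the theorem, let $Q\in\mathbb R^{3N\times N}$ have orthonormal columns $Q_1,\ldots,Q_N$, and set

$$f(X,Y)=\frac\Delta N\,f_N\left(\frac{Q^\top X}\tau,\frac{Q^\top Y}\tau\right),\qquad\tau^2=\frac{47\Delta}{LN}.$$

By Lemma 4, $f\in\mathcal B_L$ and $g(0)\le\Delta$.

Pad the run to $N-1$ queries, and regard $(\hat X,\hat X)$ as the $N$th query. When the $k$th query arrives, choose $Q_k$ orthogonal to $Q_1,\ldots,Q_{k-1}$ and to the $2k$ vectors queried so far. This is possible because $3k-1<3N$.

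At the $k$th query, both arguments of $f_N$ are then supported on the first $k-1$ coordinates, for any admissible choice of the later columns. Since $D$ couples only adjacent coordinates and $V'(0)=0$, both partial gradients of $f_N$ are supported on the first $k$ coordinates. The answer thus depends only on $Q_1,\ldots,Q_k$, and all answers are consistent with the final $f$.

The last coordinate of $Q^\top\hat X$ is zero. By Lemma 5,

$$\|\nabla g(\hat X)\|^2=\frac{L\Delta}{47N}\left\|\nabla g_N(Q^\top\hat X/\tau)\right\|^2\ge\frac{L\Delta\sqrt{\log N}}{6016\,N}.\qquad\blacksquare$$
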